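# A Short Proof of Covariance Equivalence for Nonstationary Partially Observed Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on the observed covariance matrix are a principal source of information about latent causal structure. Dong et al. (2026) recently stated that all such constraints survive within each domain when the edge coefficients of a linear model are random and domain-dependent: the attainable covariance matrices are exactly those of the homogeneous model. However, their proof averages an expansion over treks, and one of its steps fails when a trek uses an edge twice. In this work, we prove their theorem in full by one change of variables and one covariance identity. We move the fluctuations of the coefficients into the noise and observe that the new noise terms are uncorrelated. No treks or auxiliary lemmas are needed. The argument also gives the correct effective noise variances and extends to mechanisms that are linear only in conditional mean.

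## 1. Introduction and Related Work

A linear causal model restricts the covariance matrix of its observed variables. Vanishing partial correlations (Spirtes et al., 2000), tetrad constraints (Silva et al., 2006), and general rank constraints (Sullivant et al., 2010) are restrictions of this kind, and many discovery algorithms work by testing them. They are usually derived for a single population with fixed edge coefficients.

To accommodate heterogeneous data, Dong et al. (2026) introduced Nonstationary Partially Observed Linear Causal Models (POLCMs), whose coefficients vary between domains and also between samples of one domain. Their main theorem (Theorem 1) says that, for any directed acyclic graph (DAG), the conditional covariance matrices of these models form the same set as the covariance matrices of ordinary linear models. Their results on constraints and structure identifiability rest on this equality.

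Their proof is the only earlier one we know. It integrates out the noise, expands each covariance as a sum over treks, factors the expectation of each monomial, and sums the result back into a matrix product. In contrast, we work directly with the structural equations, using a device from random coefficient regression and autoregression (Hildreth & Houck, 1968; Nicholls & Quinn, 1982): the deviation of a coefficient from its mean is treated as part of the error. Section 4 gives further background. The contributions are the following.

- We give a self-contained proof of the covariance equivalence (Theorem 1) that takes a few lines (Section A.1). It covers every DAG and every placement of latent variables, with no parametric assumption on the coefficients or the noise.

- We show that the identity on which the original proof relies, Lemma 9 of Dong et al. (2026), is false for random coefficients (Example 1), and we give its correct form (Proposition 2). The theorem itself stands.

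- We show that the same reasoning applies whenever conditional means are linear (Proposition 3).

## 2. Preliminaries

### 2.1. Problem Setting

We use the model class of Dong et al. (2026).

**Definition 1** (Nonstationary POLCMs). The vertices of a DAG $\mathcal G$ are the entries of $\mathbf V=(\mathbf X,\mathbf L)$, where the $n$ entries of $\mathbf X$ are observed and the $m$ entries of $\mathbf L$ are latent. Given a domain index $\mathsf T$, they satisfy

$$\mathsf V_i=\sum_{j\in Pa(i)}h_{j,i}\,\mathsf V_j+g_i,\qquad h_{j,i}=h_{j,i}(\mathsf T,\delta_{j,i}),\quad g_i=g_i(\mathsf T,\epsilon_i),\tag{1}$$

where all $\delta_{j,i}$ and $\epsilon_i$ are mutually independent given $\mathsf T$.

Thus, within a domain, the coefficients $h_{j,i}$ and noises $g_i$ are mutually independent. As in the original proof, it is understood that in each domain the coefficients have means, the noises have finite positive variances, and $\mathbf V$ has finite second moments. Section B.2 shows that finiteness is in fact needed only for the observed covariance.

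### 2.2. Notations and Paper Organization

We fix an arbitrary domain $t$. **All expectations, covariances, and independence statements below are conditional on $\mathsf T=t$.** Table 1 lists the remaining notation. A matrix $F=(f_{j,i})$ is *supported on $\mathcal G$* if $f_{j,i}=0$ whenever $j\to i$ is not an edge. For such a matrix, $I-F^\top$ is unit triangular in a topological order and hence invertible.

*Table 1.* Summary of notation.

| Symbol | Meaning |
|---|---|
| $Pa(i)$ | indices of the parents of $\mathsf V_i$ |
| $k\prec i$ | $k$ strictly precedes $i$ in a fixed topological order of $\mathcal G$ |
| $H$, $g$ | the matrix $(h_{j,i})$, zero off the edges, and the vector $(g_i)$ |
| $\mathrm{diag}^+$ | diagonal matrices with positive diagonal entries |
| $M_{[:n,:n]}$ | the block of $M$ indexed by the observed variables |

Section 3.1 recalls the homogeneous covariance set and shows why averaging the coefficients is not enough. Section 3.2 states the theorem, and Section 3.3 gives two by-products of its proof. All proofs are in Section A.

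## 3. Distributional Information under Nonstationarity

### 3.1. Covariances in the Homogeneous Case

With a constant coefficient matrix $F$ and noise covariance $\Omega$, Equation (1) is an ordinary linear model, and it generates the following set.

**Definition 2** (Homogeneous covariance set).

$$\Theta(\mathcal G):=\Big\{\big((I-F^\top)^{-1}\,\Omega\,(I-F^\top)^{-\top}\big)_{[:n,:n]}\;:\;F\text{ supported on }\mathcal G,\ \Omega\in\mathrm{diag}^+\Big\}.$$

Can the covariance of a nonstationary model be obtained by simply taking $F=\mathbb E[H]$ and $\Omega=\mathbb E[gg^\top]$? Lemma 9 of Dong et al. (2026) asserts that it can. The following example shows otherwise.

**Example 1.** *Let the noises be standard Gaussian, let $h$ be uniform on $\{0,2\}$, and set*

$$\mathsf L_1=g_3,\qquad \mathsf L_2=h\,\mathsf L_1+g_4,\qquad \mathsf X_1=\mathsf L_2+g_1,\qquad \mathsf X_2=\mathsf L_2+g_2 .$$

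*Then $\operatorname{Cov}(\mathsf X_1,\mathsf X_2)=\operatorname{Var}(\mathsf L_2)=\mathbb E[h^2]+1=3$, whereas replacing $h$ by its mean gives $\mathbb E[h]^2+1=2$.*

The proof of that lemma assumes that the two directed paths forming a trek share no edge. Here the paths $\mathsf L_1\to\mathsf L_2\to\mathsf X_1$ and $\mathsf L_1\to\mathsf L_2\to\mathsf X_2$ form a trek and share their first edge. If the coefficients are averaged, the noise must therefore be changed as well.

### 3.2. Covariances Implied by Structure under Nonstationarity

We now define the nonstationary counterpart of $\Theta(\mathcal G)$.

**Definition 3** (Conditional covariance set). $\Phi(\mathcal G)$ is the set of matrices $\operatorname{Cov}(\mathbf X\mid \mathsf T=t)$ generated by Nonstationary POLCMs with graph $\mathcal G$.

For centered noise, this matrix is $\mathbb E[(I-H^\top)^{-1}gg^\top(I-H^\top)^{-\top}]_{[:n,:n]}$, the expression in Definition 4 of Dong et al. (2026). Our proof applies whether or not centering is imposed (see also Section B.1). The main result is as follows.

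**Theorem 1** (Covariance Equivalence; stated by Dong et al., 2026). *For every DAG $\mathcal G$, $\Theta(\mathcal G)=\Phi(\mathcal G)$.*

The proof takes $F=\mathbb E[H]$ and considers the residual vector $e=(I-F^\top)\mathbf V$. The equation $\mathbf V=F^\top\mathbf V+e$ then holds by definition and has constant coefficients. The entries of $e$ are generally dependent, but membership in $\Theta(\mathcal G)$ only requires them to be uncorrelated and nonconstant. A single identity gives both properties.

Since the two sets are equal, they satisfy the same equality and inequality constraints, which is Corollary 2 of Dong et al. (2026).

### 3.3. Effective Parameters and More General Mechanisms

Computing the variances of the residuals gives the correction that Example 1 calls for.

**Proposition 2** (Effective Noise Variances). *If the coefficients have finite variances, then $\operatorname{Cov}(\mathbf V)=(I-F^\top)^{-1}\Omega(I-F^\top)^{-\top}$, where $F=\mathbb E[H]$ and $\Omega$ is diagonal with*

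$$\Omega_{i,i}=\operatorname{Var}(g_i)+\sum_{j\in Pa(i)}\operatorname{Var}(h_{j,i})\,\mathbb E[\mathsf V_j^2].\tag{2}$$

In Example 1, the effective noise variance of $\mathsf L_2$ is $2$, which restores the covariance $3$. Equation (2) also matters when fitted parameters are compared across domains, as in Section 4.2 of Dong et al. (2026). The effective noise variance of a variable can change with the distribution of a parent even when its own mechanism stays fixed.

The residual argument uses little of the form of Equation (1), as the next result shows.

**Proposition 3** (Linear Conditional Means Suffice). *Let $\mathbf V=(\mathbf X,\mathbf L)$ be any random vector with finite second moments. Suppose that, for each $i$, there are constants $c_i$ and $f_{j,i}$ with*

$$\mathbb E\big[\mathsf V_i\mid (\mathsf V_k)_{k\prec i}\big]=c_i+\sum_{j\in Pa(i)}f_{j,i}\mathsf V_j,$$

*and that $\mathsf V_i$ is not almost surely equal to this conditional mean. Then $\operatorname{Cov}(\mathbf X)\in\Theta(\mathcal G)$.*

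Proposition 3 permits centered noise whose scale is a nonlinear function of the parents. It also permits dependence among the coefficients and noise of a single equation. The functional form in Definition 1 can thus be relaxed without losing the equivalence, contrary to the informal conjecture in Section 2.1 of Dong et al. (2026). This is consistent with the example in their Section C.5, where a hidden factor is shared by different equations.

## 4. Related Work

**Covariance constraints in causal models:** The trek rule and the constraints of linear models are surveyed by Drton (2018). Sullivant et al. (2010) characterized rank constraints by trek separation, and Spirtes (2013) extended that characterization to models that are partly nonlinear or cyclic. The model class and the statement of Theorem 1 are due to Dong et al. (2026), and our proof of the easy inclusion $\Theta(\mathcal G)\subseteq\Phi(\mathcal G)$ is essentially theirs.

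**Random coefficients and recursive regressions:** Both ideas behind our proof of the other inclusion are classical. Absorbing coefficient fluctuations into a heteroscedastic error, with a variance formula of the type (2), is standard in random coefficient regression (Hildreth & Houck, 1968). In random coefficient autoregression, the resulting errors are martingale differences (Nicholls & Quinn, 1982). Describing a covariance matrix by a triangular system with uncorrelated residuals is standard for recursive models (Wermuth, 1980; Kiiveri et al., 1984). Our contribution is to apply these ideas to Theorem 1.

**Causal discovery with dependent noise:** Mesters et al. (2026) study linear acyclic models under one-sided mean independence of the disturbances, a condition closely related to that of Proposition 3. Chikahara (2026) distinguishes causes of the conditional mean from causes of the conditional variance. Both works aim to identify causal structure, whereas we describe the attainable covariance matrices.

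## 5. Conclusion

Within a domain, a Nonstationary POLCM is a constant-coefficient linear system on the same graph with uncorrelated errors. This observation proves the covariance equivalence and identifies the matching parameters.

## Impact Statement

This paper concerns the proof of an existing theoretical result, and we foresee no direct societal effects.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 1

**Theorem 1** (Covariance Equivalence). *For every DAG $\mathcal G$, $\Theta(\mathcal G)=\Phi(\mathcal G)$.*

*Proof.* (i) $\Theta(\mathcal G)\subseteq\Phi(\mathcal G)$. Given $(F,\Omega)$, take $H=F$ and $g_i=\sqrt{\Omega_{i,i}}\,\epsilon_i$ with independent standard Gaussian $\epsilon_i$. Then $\mathbf V=(I-F^\top)^{-1}g$ has the required covariance.

(ii) $\Phi(\mathcal G)\subseteq\Theta(\mathcal G)$. Given a Nonstationary POLCM, let $F=\mathbb E[H]$, which is supported on $\mathcal G$, and let $e=(I-F^\top)\mathbf V$. By Equation (1),

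$$e_i=g_i+\sum_{j\in Pa(i)}(h_{j,i}-f_{j,i})\,\mathsf V_j.\tag{3}$$

For $k\prec i$, both $\mathsf V_k$ and $e_k$ are functions of the coefficients and noises of the equations preceding $i$. Hence, if $W=g_i$ or $W=e_k$ with $k\prec i$, each $h_{j,i}$ is independent of the pair $(\mathsf V_j,W)$, and so

$$\operatorname{Cov}(e_i,W)=\operatorname{Cov}(g_i,W)+\sum_{j\in Pa(i)}\underbrace{\mathbb E[h_{j,i}-f_{j,i}]}_{=\,0}\operatorname{Cov}(\mathsf V_j,W)=\operatorname{Cov}(g_i,W).\tag{4}$$

Taking $W=e_k$, which is independent of $g_i$, gives $\operatorname{Cov}(e_i,e_k)=0$. Taking $W=g_i$ gives $\operatorname{Cov}(e_i,g_i)=\operatorname{Var}(g_i)>0$, so $\operatorname{Var}(e_i)>0$. Thus $\Omega:=\operatorname{Cov}(e)\in\mathrm{diag}^+$. Since $\mathbf V=(I-F^\top)^{-1}e$,

$$\operatorname{Cov}(\mathbf X)=\big((I-F^\top)^{-1}\,\Omega\,(I-F^\top)^{-\top}\big)_{[:n,:n]}\in\Theta(\mathcal G).\qquad\square$$

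### A.2. Proof of Proposition 2

*Proof.* By Section A.1, it remains to compute $\operatorname{Var}(e_i)$. In Equation (3), the centered factor $h_{j,i}-f_{j,i}$ is independent of $\mathsf V_j$ and all the other summands jointly. The summands are therefore pairwise uncorrelated, and the one indexed by $j$ has mean zero and variance $\operatorname{Var}(h_{j,i})\,\mathbb E[\mathsf V_j^2]$. Adding the variances gives Equation (2). $\square$

### A.3. Proof of Proposition 3

*Proof.* Set $f_{j,i}=0$ off the edges of $\mathcal G$, and let $e=(I-F^\top)\mathbf V$. By hypothesis, $e_i-c_i$ has conditional mean zero given the variables preceding $\mathsf V_i$. For $k\prec i$, $e_k$ is a function of those variables, so $\operatorname{Cov}(e_i,e_k)=\mathbb E[(e_i-c_i)e_k]=0$. Also, $e_i-c_i$ is centered and not almost surely zero, so $\operatorname{Var}(e_i)>0$. Hence $\operatorname{Cov}(e)\in\mathrm{diag}^+$, and $\mathbf V=(I-F^\top)^{-1}e$ gives the claim. $\square$

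## B. Additional Information

This section checks that no generality is lost through our conventions. It is not used in Section A.

### B.1. Uncentered and Degenerate Noise

Dong et al. (2026) write the conditional covariance as a raw second moment, and their proof takes $\mathbb E[gg^\top]$ to lie in $\mathrm{diag}^+$. Some such condition is necessary for raw moments. Two isolated observed variables of mean one have $\mathbb E[\mathsf X_1\mathsf X_2]=1$, whereas the corresponding $\Theta(\mathcal G)$ contains only diagonal matrices.

Our proof also covers raw moments under exactly their condition. Replace $\operatorname{Cov}(U,W)$ by $\mathbb E[UW]$ throughout Section A.1. Equation (4) still holds, and $W=g_i$ gives $\mathbb E[e_ig_i]=\mathbb E[g_i^2]>0$. Equation (3) gives $\mathbb E[e_k]=\mathbb E[g_k]$, so $W=e_k$ gives $\mathbb E[e_ie_k]=\mathbb E[g_i]\,\mathbb E[g_k]=\mathbb E[g_ig_k]=0$.

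If zero noise variances are allowed in both model classes, Section A.1 applies with the step $W=g_i$ omitted.

### B.2. Moment Conditions

**Proposition 4** (Observed Moments Suffice). *In Definition 1, suppose only that the noises are not almost surely constant and that $\mathbf X$ has finite second moments. Then $\operatorname{Cov}(\mathbf X)\in\Theta(\mathcal G)$.*

*Proof.* Let $U$ be a coefficient or noise with $\mathbb E[U^2]=\infty$. It occurs in only one equation. Solving Equation (1) in topological order therefore writes each observed variable as $UY+Z$, where $Y$ and $Z$ are functions of the other coefficients and noises. By independence and Fubini's theorem, $\mathbb E[(Uy+z)^2]<\infty$ for almost every value $(y,z)$ of $(Y,Z)$. This forces $Y=0$ almost surely.

We may thus replace $U$ by the bounded, nonconstant variable $\arctan U$, leaving $\mathbf X$ unchanged almost surely. After finitely many replacements, all coefficients and noises have finite second moments. So does $\mathbf V$, by induction along $\prec$ and the identity $\mathbb E[(h_{j,i}\mathsf V_j)^2]=\mathbb E[h_{j,i}^2]\,\mathbb E[\mathsf V_j^2]$. Theorem 1 now applies. $\square$

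## C. Limitations

Theorem 1 concerns second moments only. The residuals in Equation (3) need not be independent or Gaussian, even when all the noises are Gaussian. The theorem therefore does not by itself determine the sampling distribution of a test statistic. We do not address the rank tests or the change-localization theorem of Dong et al. (2026).
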